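# Diffusion Maps and Graph Scattering under a Lower Ricci Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph built from data is one of many discretizations of an underlying domain, and a useful representation should not depend on which one was chosen. Existing guarantees of this kind rest on convergence rates for graph Laplacians, whose constants degenerate when the domain becomes thin or sharply curved.

We show that a lower bound on Ricci curvature and an upper bound on dimension suffice. With Gaussian weights scaled to be doubly stochastic, the graph diffusion approximates the heat flow to first order in the bandwidth, at all coarser scales at once. No bound on sectional curvature, injectivity radius, volume, diameter or spectral gap is needed, so the domain may collapse to a lower dimension. The Gaussian is the only radial profile with this property. It follows that diffusion scattering on such graphs is Lipschitz stable in the Gromov–Hausdorff sense and transfers between graphs of different sizes and bandwidths, independently of the spectral gap. For $M$ random points on a domain of bounded diameter and dimension at most $N$, we obtain the uniform rate $(\log M/M)^{1/(N+2)}$.

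## 1 Introduction

The diffusion scattering transform of Gama, Ribeiro and Bruna (2019) represents a graph signal by alternating diffusion wavelets with a pointwise modulus. They proved that it is stable when the diffusion operators of two graphs of equal size are close in norm. Their constant blows up as the spectral gap closes. They asked for bounds that survive a vanishing gap, and for stability in the Gromov–Hausdorff sense.

For arbitrary graphs the second request cannot be met (Section 6). We consider graphs built from pairwise distances between points of a geometric domain, and pursue three goals: (i) to compare the graph diffusion with the heat flow of the domain, uniformly over a wide class of domains; (ii) to deduce metric stability of scattering without a spectral gap; (iii) to treat randomly sampled points.

The main result concerns goal (i). Let $X$ be any closed manifold of dimension at most $N$ with Ricci curvature at least $-\kappa$, and let $L$ be its Laplacian. Let $T_G$ be the lazy diffusion on a doubly stochastic Gaussian graph of bandwidth $h$, whose nodes match $X$ up to a distance error $\delta$. We prove
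$$
\big\|T_G^{\,t/h^2}-e^{-tL}\big\|\le C(N)\Big(\frac{\delta}{h}+h\sqrt\kappa+\frac{h}{\sqrt t}\Big).
$$
The same bound holds for the entire wavelet bank starting at time $t$, and there is a matching relative bound for eigenvalues.

The difficulty lies in the uniformity. Standard arguments treat a ball of radius $h$ as nearly Euclidean and normalize by a constant that depends on its dimension. Under a Ricci bound alone, every such ball may be far from Euclidean. On a thin torus, even its apparent dimension depends on $h$. We replace the local Euclidean model by an exact integration by parts. Its only error term is a Hessian, which Bochner's formula controls.

## 2 Related Work

Scattering was introduced by Mallat (2012). Stability on graphs was developed further by Gama, Bruna and Ribeiro (2019) and by Perlmutter et al. (2023), in terms of distances between matrices. Levie et al. (2021), Chew et al. (2024) and Wang, Ruiz and Ribeiro (2024) compare networks on graphs with networks on a fixed continuous domain. Deberaldini Netto et al. (2026) perturb the points of a Gaussian graph at fixed bandwidth. Koke et al. (2026) show that graph networks can be discontinuous across resolutions.

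The closest result to our main theorem is the eigenvalue estimate of Burago, Ivanov and Kurylev (2014). It has the same order, but it assumes two-sided sectional curvature bounds and a lower bound on the injectivity radius. Random samples are treated by García Trillos et al. (2020), Calder and García Trillos (2022) and Aino (2021). Inagaki (2025) works with a lower Ricci bound together with a lower volume bound, which excludes collapse.

Burago, Ivanov and Kurylev (2019) prove spectral stability of averaging operators at a fixed radius. They note that the normalization needed to recover a Laplacian is unclear on general spaces. Coarse discretizations determine spectra up to constant factors (Mantuano, 2005; see Tiwari, 2026, for a weighted version). To our knowledge, no earlier convergence rate is uniform over all manifolds with a lower Ricci bound.

We use the doubly stochastic variant of diffusion maps (Coifman and Lafon, 2006), studied in smooth settings by Marshall and Coifman (2019) and by Wormell and Reich (2021). The formula for the gradient of a Gaussian average is classical. Controlling Hessians along geodesics by Bochner's formula and a segment inequality is the method of Cheeger and Colding (1996). Lemma 5.3 is a square function argument of a standard type. The main new step is Lemma 5.2.

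## 3 Problem Set-up

### 3.1 Domains with Curvature Bounded Below

Let $\kappa\ge0$ and $1\le N<\infty$. A *$(\kappa,N)$-domain* is a closed connected Riemannian manifold $X$ with $1\le\dim X\le N$, geodesic distance $d$, and a smooth probability measure $\mathfrak m=e^{-\varphi}\mathrm{vol}$, such that
$$
\mathrm{Ric}+\nabla^2\varphi-\frac{d\varphi\otimes d\varphi}{N-\dim X}\ \ge\ -\kappa .
$$
When $N=\dim X$, this means that $\varphi$ is constant and $\mathrm{Ric}\ge-\kappa$. The Laplacian $L=-\Delta+\nabla\varphi\cdot\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The heat operator $P_t=e^{-tL}$ has kernel $p_t$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $N$.

### 3.2 Diffusions on Point Clouds

A point cloud consists of nodes $1,\dots,M$, positive masses $\mu_i$ with sum one, and a symmetric dissimilarity $d_G\ge0$. Given a bandwidth $h>0$, put
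$$
K_G(i,j)=a_ia_j\,e^{-d_G(i,j)^2/8h^2},\qquad \sum_jK_G(i,j)\,\mu_j=1 . \tag{1}
$$
The second condition determines the positive numbers $a_i$ uniquely (Sinkhorn, 1964).

The graph $G$ has weights $W_{ij}=\mu_i\mu_jK_G(i,j)$ and degrees $\mu_i$. Dividing signals by $\sqrt{\mu_i}$ commutes with the modulus, and turns the normalized adjacency of $G$ into the operator $K_G$ on $L^2(\mu)$. The lazy diffusion is $T_G=\frac12(I+K_G)$. We write $\lambda_0(G)\le\lambda_1(G)\le\cdots$ for the eigenvalues of $h^{-2}(I-T_G)$. The construction uses no knowledge of the dimension.

Applying (1) to $(X,d,\mathfrak m)$ defines a continuous kernel $K_X$ (Knopp and Sinkhorn, 1968).

### 3.3 Metric Deformations

A *coupling* of two probability spaces is a probability space $(Z,\pi)$ with a measure-preserving map to each. Functions, kernels and distances are pulled back to $Z$. All operators then act on $L^2(\pi)$, and $I$ is the identity of that space.

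**Definition 3.1.** Suppose that $\kappa h^2\le1$ and $0\le\theta\le1/24$. The graph $G$ is a *$\theta$-discretization* of a $(\kappa,N)$-domain $X$ if there is a coupling of $\mu$ and $\mathfrak m$ such that
$$
|d_G-d|\le\theta\,(h+d)\qquad\text{on }Z\times Z .
$$

This covers Gromov–Hausdorff errors of size $\theta h$ as well as bi-Lipschitz deformations of size $\theta$. For example, a $\delta$-net carrying the masses of its Voronoi cells has $\theta=2\delta/h$.

### 3.4 Problem Statement

We want to bound the difference between the representations computed on $G$ and on $X$ in terms of
$$
\varepsilon:=\theta+h\sqrt\kappa
$$
and the ratio of $h$ to the scale of analysis. The constants must not depend on $X$, on $M$, or on the spectral gap. The bounds must hold for all square integrable signals.

## 4 Graph Diffusion Scattering

Let $R$ be a self-adjoint operator on $L^2(\pi)$ that fixes constants and has spectrum in $[0,1]$. Its wavelet bank $\Psi=(\psi_j)_{j\ge0}$ is
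$$
\psi_0=I-R,\qquad\psi_j=R^{2^{j-1}}-R^{2^j}\quad(j\ge1).
$$
Let $\rho$ be the pointwise modulus and $U$ the mean. The scattering transform with $m$ layers is
$$
\Phi_R(u)=\big(U(\rho\Psi)^ku\big)_{0\le k<m},
$$
measured in $\ell^2$. We keep all scales $j$; truncating them can only decrease the errors below.

For a time $t=nh^2$ with $n$ a positive integer, let $\Phi_G^t$ be the transform with $R=T_G^n$, and let $\Phi_X^t$ be the transform with $R=P_t$. Frequencies above $t^{-1/2}$ are retained in $\psi_0$. The case $n=1$ is the transform $\Phi_G$ of Gama, Ribeiro and Bruna (2019).

**Proposition 4.1.** *Let $R,R'$ be as above, and suppose that $\sum_{j\ge0}\|(R^{2^j}-R'^{\,2^j})u\|^2\le\eta^2\|u\|^2$ for all $u$. Then*
$$
\|\Phi_R(u)-\Phi_{R'}(u')\|\le\|u-u'\|+2m\eta\|u\|.
$$

## 5 Stability of Graph Diffusion Scattering

### 5.1 Stability of Diffusion Wavelets

Let $G$ be a $\theta$-discretization of a $(\kappa,N)$-domain $X$, and put $\mathcal D(u)=\langle u,(I-P_{h^2})u\rangle$. The first lemma passes from the graph to the continuous Gaussian kernel.

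**Lemma 5.1.** *For all $u,w\in L^2(\pi)$,*
$$
\langle u,(I-K_G)u\rangle\asymp\langle u,(I-K_X)u\rangle\asymp\mathcal D(u),\qquad
|\langle(K_G-K_X)u,w\rangle|\lesssim\theta\sqrt{\mathcal D(u)\mathcal D(w)}.
$$

The second passes from the Gaussian kernel to the Laplacian.

**Lemma 5.2.** *For all smooth $f$ on $X$ and all $w\in L^2(\pi)$,*
$$
\Big|\Big\langle\tfrac12(I-K_X)f-h^2Lf,\ w\Big\rangle\Big|\lesssim h^2\big(\|Lf\|+\sqrt\kappa\,\|\nabla f\|\big)\sqrt{\mathcal D(w)} .
$$

The third shows that errors of this form do not accumulate over time or over scales.

**Lemma 5.3.** *Let $S,T$ be self-adjoint with spectra in $[0,1]$, and put $H=I-S$ and $H'=I-T$. Suppose that for some $\alpha,\varepsilon\ge0$ and all $u,w$,*
$$
|\langle(T-S)u,w\rangle|\le\big(\alpha\|Hu\|+\varepsilon\|H^{1/2}u\|\big)\|H'^{1/2}w\| .
$$
*Then for every integer $n\ge1$, with an absolute constant $C$,*
$$
\sum_{j\ge0}\|(T^{2^jn}-S^{2^jn})u\|^2\le C\Big(\frac{\alpha^2}{n}+\varepsilon^2\Big)\|u\|^2 .
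$$

Together they give the main result.

**Theorem 5.4.** *Let $G$ be a $\theta$-discretization of a $(\kappa,N)$-domain $X$, and let $\varepsilon=\theta+h\sqrt\kappa$. There are constants $c,C>0$, depending only on $N$, with the following properties.*

*(a) For every $t=nh^2$ and every $u\in L^2(\pi)$,*
$$
\Big(\sum_{j\ge0}\big\|(T_G^{2^jn}-P_{2^jt})u\big\|^2\Big)^{1/2}\le C\Big(\varepsilon+\frac h{\sqrt t}\Big)\|u\|.
$$

*(b) For every $k$ with $\varepsilon+h\sqrt{\lambda_k}\le c$, we have $k<M$ and*
$$
|\lambda_k(G)-\lambda_k|\le C\big(\varepsilon+h\sqrt{\lambda_k}\big)\lambda_k .
$$

The uniformity in (b) gives discretizations whose size does not depend on the shape of the domain.

**Corollary 5.5.** *Let $X$ be a $(0,N)$-domain, $k\ge1$ and $0<\eta<1$. Some graph of the form (1) with at most $Ck\eta^{-2N}$ nodes reproduces $\lambda_1,\dots,\lambda_k$ with relative error at most $\eta$.*

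### 5.2 Stability and Transferability of Diffusion Scattering

**Theorem 5.6.** *Let $G$ be a $\theta$-discretization of a $(\kappa,N)$-domain $X$, and let $u$ be a signal on $G$.*

*(a) For $t=nh^2$ and every signal $u'$ on $X$,*
$$
\|\Phi^t_G(u)-\Phi^t_X(u')\|\le\|u-u'\|+Cm\Big(\varepsilon+\frac h{\sqrt t}\Big)\|u\|.
$$

*(b) Let $G'$ be another discretization of $X$, with parameters $h'$ and $\varepsilon'$, and glue the two couplings along $X$. If $t=nh^2=n'h'^2$, then for every signal $u'$ on $G'$,*
$$
\|\Phi^t_G(u)-\Phi^t_{G'}(u')\|\le\|u-u'\|+Cm\Big(\varepsilon+\varepsilon'+\frac{h+h'}{\sqrt t}\Big)\|u\|.
$$

*(c) Let $G'$ be any graph of the form (1) with the same bandwidth as $G$. If $|d_G-d_{G'}|\le\delta$ on a coupling of their masses, then for every signal $u'$ on $G'$,*
$$
\|\Phi_G(u)-\Phi_{G'}(u')\|\le\|u-u'\|+Cm\,\frac\delta h\,\|u\|.
$$

Part (c) is Lipschitz stability in the Gromov–Hausdorff sense, with couplings in place of permutations. It does not use Lemma 5.2. Parts (a) and (b) do, because they compare different resolutions.

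### 5.3 Random Point Clouds

**Theorem 5.7.** *Let $X$ be a $(1,N)$-domain of diameter at most $D$, and fix $t>0$. Build $G$ from $M\ge2$ independent samples of $\mathfrak m$, with equal masses and $d_G=d$. Suppose that $h$ is within a factor two of $(\log M/M)^{1/(N+2)}$ and that $n=t/h^2$ is an integer. There are a random variable $\Xi$ with $\mathbb E\,\Xi^2\le C(N,D,t)$ and a coupling, depending on the sample, such that*
$$
\|T_G^n-P_t\|\le\Xi h .
$$
*Moreover, for all Lipschitz signals $u$ on $X$,*
$$
\|\Phi_G^t(u|_G)-\Phi_X^t(u)\|\le m\,\Xi h\,\big(\|u\|_\infty+\operatorname{Lip}u\big).
$$

### 5.4 Extension to Diffusion GNNs

Consider a network with $J$ layers
$$
u^{(j+1)}=\rho\big(u^{(j)}\Theta_1^{(j)}+R^{2^j}u^{(j)}\Theta_2^{(j)}\big),\qquad 0\le j<J,
$$
where $\rho$ is now any pointwise 1-Lipschitz map with $\rho(0)=0$. Put $b_j=\|\Theta_1^{(j)}\|+\|\Theta_2^{(j)}\|$.

**Corollary 5.8.** *In the setting of Theorem 5.6(b), let $\eta=\varepsilon+\varepsilon'+(h+h')/\sqrt t$. The outputs for $R=T_G^n$ and $R=T_{G'}^{n'}$ differ in $L^2(\pi)$ by at most*
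$$
\Big(\prod_jb_j\Big)\big(\|u-u'\|+CJ\eta\|u\|\big).
$$

## 6 Examples

Three examples show what the hypotheses are for.

**Arbitrary graphs are not Gromov–Hausdorff stable.** Let $\sigma\in\{\pm1\}^M$ have sum zero, and take the weights $W=\mathbf 1\mathbf 1^{\mathsf T}$ and $W'=W+\frac12\sigma\sigma^{\mathsf T}$. The two lazy diffusions agree on $\sigma^\perp$. On $\sigma$ their eigenvalues are $1/2$ and $3/4$, so both gaps are at least $1/4$.

For every $s>0$, the diffusion metrics $\|T^s(\delta_i-\delta_j)\|_{\ell^2}$ of the two graphs differ by at most $2/\sqrt M$. Yet for the unit signal $\sigma/\sqrt M$, the scattering coefficient $U\rho\psi_0$ equals $1/2$ on one graph and $1/4$ on the other. Relabelling does not help, since $W$ is invariant under permutations.

**The curvature bound cannot be dropped.** Give $\mathbb R/2\pi\mathbb Z$ a density proportional to $1+\frac12\cos jx$. This measure couples to the uniform one with displacement $O(1/j)$, so for large $j$ the same graphs discretize both. By one-dimensional homogenization, $\lambda_1$ tends to $\sqrt3/2$, whereas $\lambda_1=1$ for the uniform measure. These circles have uniform doubling and Poincaré constants, so those conditions cannot replace curvature.

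**The profile must be Gaussian.** Replace the Gaussian by $\chi(d^2/h^2)$, where $\chi\ge0$ is bounded, exponentially decaying and not almost everywhere zero. On the flat torus $(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/\ell\mathbb Z)$, the function $\cos x_1$ has Laplace eigenvalue one. It is also an eigenfunction of the normalized kernel, with some eigenvalue $e(h,\ell)$.

**Proposition 6.1.** *Suppose that $(1-e(h,\ell))/h^2$ converges to a constant $b>0$ as $h\to0$, uniformly in $\ell\in(0,1]$. Then $\chi(s)$ is almost everywhere a multiple of $e^{-s/4b}$.*

In particular, no constant normalization makes Theorem 5.4 true for the indicator profile used in neighbourhood graphs.

## 7 Conclusions

Doubly stochastic Gaussian graphs recover the heat flow and the spectrum uniformly over all manifolds with bounded dimension and a lower Ricci bound. On these graphs, diffusion scattering is stable to Gromov–Hausdorff perturbations and to changes of resolution, whatever the spectral gap.

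We have not shown that first order in $h$ is optimal. Second order is available on a fixed smooth domain, and we do not know whether it holds uniformly under a Ricci bound. The exponent in Theorem 5.7 may also be improvable.

## A Proof of Proposition 4.1

The polynomials defining the $\psi_j$ are nonnegative on $[0,1]$, vanish at $1$, and have sum at most one. Hence $|Uu|^2+\|\Psi u\|^2\le\|u\|^2$. By induction on $m$, the map $\Phi_R$ is nonexpansive.

The hypothesis gives $\|\Psi-\Psi'\|\le2\eta$. Let $e_m$ be the supremum of $\|\Phi_R(u)-\Phi_{R'}(u)\|$ over unit signals. The transform with $m$ layers consists of $Uu$ and the transforms with $m-1$ layers of the signals $|\psi_ju|$. Therefore $e_1=0$ and $e_m\le2\eta+e_{m-1}$. Nonexpansiveness of $\Phi_{R'}$ accounts for the term $\|u-u'\|$. ∎

## B Proof of Lemma 5.1

Write $v(x)=\mathfrak m(B(x,h))$. For almost every pair $(x,y)$, let $\gamma_{xy}:[0,1]\to X$ be the unique minimizing geodesic from $x$ to $y$. Since $\kappa h^2\le1$, the following standard estimates hold.

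**(G1) Volume comparison** (see Sturm, 2006). We have $\mathfrak m(B(x,r))\lesssim e^{Cr/h}v(x)$ and $v(x)\lesssim\mathfrak m(B(x,h/2))$. In particular, $v(y)\lesssim e^{Cd(x,y)/h}v(x)$.

**(G2) Jacobian comparison** (see Sturm, 2006). For $s\in[\frac12,1]$ and $F\ge0$,
$$
\int_{B(x,r)}F(\gamma_{xy}(s))\,d\mathfrak m(y)\lesssim e^{Cr/h}\int_{B(x,r)}F\,d\mathfrak m .
$$

**(G3) Heat kernel bounds** (Li and Yau, 1986; Jiang, Li and Zhang, 2016, Theorem 1.2). For $t\asymp h^2$,
$$
v(x)^{-1}e^{-d(x,y)^2/3t}\lesssim p_t(x,y)\lesssim v(x)^{-1}e^{-d(x,y)^2/5t}.
$$

**(G4) Integrated Bochner inequality.** For smooth $f$, we have $\|\nabla^2f\|^2\le\|Lf\|^2+\kappa\|\nabla f\|^2$.

On $Z\times Z$ define
$$
g_c(z,z')=\big(v(z)v(z')\big)^{-1/2}e^{-c\,d(z,z')^2/h^2}.
$$
By (G1), its row integrals are bounded. Call a symmetric kernel $K$ *admissible* if $g_C\lesssim K\lesssim g_c$. Put
$$
\mathcal D_K(u,w)=\frac12\iint K(z,z')\,(u(z)-u(z'))(w(z)-w(z'))\,d\pi\,d\pi,
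$$
and $\mathcal D_K(u)=\mathcal D_K(u,u)$. If $K1=1$, then $\mathcal D_K(u,w)=\langle(I-K)u,w\rangle$.

**Step 1: admissible kernels have comparable energies.** By (G1) and (G3), an admissible $K$ satisfies $p_{h^2/q}\lesssim K\lesssim p_{qh^2}$ for an integer $q\lesssim1$. Since $I-P_{qt}\le q(I-P_t)$, we obtain
$$
\mathcal D_K(u)\asymp\mathcal D(u). \tag{2}
$$

**Step 2: size of the scaling.** Let $k$ be a symmetric kernel with
$$
e^{-Cd^2/h^2}\lesssim k\lesssim e^{-cd^2/h^2}, \tag{3}
$$
and suppose that $K(z,z')=a(z)a(z')k(z,z')$ satisfies $K1=1$, with $a>0$. We claim that $a\asymp v^{-1/2}$, so that $K$ is admissible.

For a ball $B=B(y,h)$,
$$
\Big(\int_Ba\,d\pi\Big)^2\lesssim\iint_{B\times B}K\le v(y).
$$
Averaging over such balls and using (G1),
$$
\frac1{a(z)}=\int k(z,\cdot)\,a\,d\pi\lesssim\int e^{-cd(z,y)^2/h^2}\,\frac1{v(y)}\Big(\int_{B(y,h)}a\,d\pi\Big)d\mathfrak m(y)\lesssim v(z)^{1/2}.
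$$
Thus $a\gtrsim v^{-1/2}$. This in turn gives $1/a(z)\gtrsim\int_{B(z,h)}a\,d\pi\gtrsim v(z)^{1/2}$, which proves the claim.

**Step 3: a lower bound for $I+Q$.** Let $Q$ be a Markov kernel with $Q\gtrsim g_C$. Both $Q(z,\cdot)$ and $Q^2(z,\cdot)$ dominate $c\,1_{B(z,h)}/v(z)$. Hence $Q^2-Q$ has norm at most $2-2c$ on $L^\infty$. If $Q$ is symmetric, the same holds on $L^2$ by Schur's test. The identity $2I=(Q^2-Q)+(2I-Q)(I+Q)$ now gives
$$
\|u\|_\infty\lesssim\|(I+Q)u\|_\infty,\qquad\text{and}\qquad\|(I+Q)^{-1}\|\lesssim1\ \text{ for symmetric }Q. \tag{4}
$$

**Step 4: stability of the scaling.** Let $K_1$ be admissible with $|K_11-1|\lesssim\theta$. Suppose that $K_2(z,z')=K_1(z,z')e^{u(z)+u(z')}$ satisfies $K_21=1$, where $\|u\|_\infty\lesssim1$. We claim that
$$
\|u\|_\infty\lesssim\theta. \tag{5}
$$
Define the Markov kernel
$$
Q(z,z')=K_1(z,z')\int_0^1\frac{e^{su(z')}}{(K_1e^{su})(z)}\,ds .
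$$
Then $Q\asymp K_1$ and $Qu=\log K_1e^u-\log K_11$. The equation $e^uK_1e^u=1$ becomes $(I+Q)u=-\log K_11$. The right side is $O(\theta)$ because $K_11\asymp1$. Now (4) gives (5).

**Step 5: conclusion.** Suppose that $k,k'$ both satisfy (3) and that $|k-k'|\lesssim\theta e^{-cd^2/h^2}$. Let $K,K'$ be their doubly stochastic scalings, and let $a$ be the scaling function of $k$. By Step 2, we may apply Step 4 to $K_1=a(z)a(z')k'$ and $K_2=K'$. This gives $|K-K'|\lesssim\theta g_c$. By Cauchy–Schwarz and (2),
$$
|\langle(K-K')u,w\rangle|=|\mathcal D_{K-K'}(u,w)|\lesssim\theta\sqrt{\mathcal D(u)\mathcal D(w)}. \tag{6}
$$

Finally, $|d_G-d|\le\theta(h+d)$ implies $|d_G^2-d^2|\le6\theta(h^2+d^2)$. For any $\theta\le1/12$, the kernels $e^{-d^2/8h^2}$ and $e^{-d_G^2/8h^2}$ therefore meet the assumptions of this step. The lemma follows from (2) and (6). ∎

## C Proof of Lemma 5.2

Write $K=K_X$. Replacing $w$ by its conditional expectation on $X$ leaves the left side unchanged and does not increase $\mathcal D(w)$. So assume $w\in L^2(\mathfrak m)$.

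**Step 1: an exact identity.** With $k=e^{-d^2/8h^2}$, the normalization gives
$$
Kw(y)=\frac{\int k(x,y)a(x)w(x)\,d\mathfrak m(x)}{\int k(x,y)a(x)\,d\mathfrak m(x)} .
$$
The kernel $k$ is Lipschitz. Off the cut locus, which is a null set, $\nabla_yk=-k\,\dot\gamma_{xy}(1)/4h^2$. Hence $Kw$ is Lipschitz, and the quotient rule gives
$$
4h^2\,\nabla Kw(y)=\int K(x,y)\,\big(Kw(y)-w(x)\big)\,\dot\gamma_{xy}(1)\,d\mathfrak m(x). \tag{7}
$$
Taylor's formula along the geodesic reads
$$
\langle\nabla f(y),\dot\gamma_{xy}(1)\rangle=f(y)-f(x)+r(x,y),\qquad r(x,y)=\int_0^1s\,\nabla^2f\big(\dot\gamma_{xy}(s),\dot\gamma_{xy}(s)\big)\,ds .
$$

Pair (7) with $\nabla f(y)$ and integrate in $y$. The term $f(y)$ contributes zero, since $\int K(x,y)(Kw(y)-w(x))\,d\mathfrak m(x)=0$. Because $K$ is doubly stochastic, the term $-f(x)$ contributes $\langle f,w\rangle-\langle Kf,Kw\rangle$. Therefore
$$
4h^2\langle Lf,Kw\rangle-\langle f,(I-K^2)w\rangle=\iint K(x,y)\,r(x,y)\,\big(Kw(y)-w(x)\big)\,d\mathfrak m\,d\mathfrak m. \tag{8}
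$$
Expanding the square also gives
$$
\iint K(x,y)\big(Kw(y)-w(x)\big)^2d\mathfrak m\,d\mathfrak m=\langle w,(I-K^2)w\rangle. \tag{9}
$$

**Step 2: the remainder.** We claim that for $F\ge0$ and $s\in[0,1]$,
$$
\iint g_c(x,y)\,F(\gamma_{xy}(s))\,d\mathfrak m\,d\mathfrak m\lesssim\int F\,d\mathfrak m. \tag{10}
$$
By symmetry assume $s\ge1/2$. On the shell $(j-1)h\le d(x,y)<jh$, estimate (G1) gives
$$
g_c(x,y)\lesssim e^{Cj-c(j-1)^2}\big/\,v(\gamma_{xy}(s)).
$$
Apply (G2) to $F/v$ and then integrate in $x$. Up to a constant, the shell contributes at most
$$
e^{Cj-c(j-1)^2}\int F(y)\,\frac{\mathfrak m(B(y,jh))}{v(y)}\,d\mathfrak m(y).
$$
By (G1) these terms are summable over $j\ge1$, which proves (10).

Since $K$ is admissible, $Kd^4\lesssim h^4g_c$. Also $r^2\le d^4\int_0^1|\nabla^2f|^2(\gamma_{xy}(s))\,ds$. Hence (10) gives $\iint Kr^2\lesssim h^4\|\nabla^2f\|^2$. With (8) and (9),
$$
\big|4h^2\langle Lf,Kw\rangle-\langle f,(I-K^2)w\rangle\big|\lesssim h^2\|\nabla^2f\|\,\langle w,(I-K^2)w\rangle^{1/2}. \tag{11}
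$$

**Step 3: conclusion.** The operator $(I+K)^{-1}$ is bounded by (4). Apply (11) to $(I+K)^{-1}w$ and use
$$
4K(I+K)^{-1}=2I-2(I-K)(I+K)^{-1}.
$$
Since $\|(I-K)w\|^2\le2\langle w,(I-K)w\rangle$, we obtain
$$
\big|2h^2\langle Lf,w\rangle-\langle(I-K)f,w\rangle\big|\lesssim h^2\big(\|Lf\|+\|\nabla^2f\|\big)\langle w,(I-K)w\rangle^{1/2}.
$$
Now (G4) and (2) give the lemma. ∎

## D Proof of Lemma 5.3

By hypothesis, $\langle(T-S)u,w\rangle$ is a bounded bilinear function of the pair $(\alpha Hu,\varepsilon H^{1/2}u)$ and of $H'^{1/2}w$. The Riesz theorem gives operators $E_1,E_2$ of norm at most $\sqrt2$ with
$$
T-S=H'^{1/2}\big(\alpha E_1H+\varepsilon E_2H^{1/2}\big).
$$
Put $B_l=T^lH'^{1/2}$. Telescoping gives $T^q-S^q=\alpha\Sigma_q+\varepsilon\Sigma_q'$, where
$$
\Sigma_q=\sum_{0\le i<q}B_{q-1-i}E_1HS^i,\qquad\Sigma_q'=\sum_{0\le i<q}B_{q-1-i}E_2H^{1/2}S^i .
$$
By the spectral theorem,
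$$
\|B_l\|\le(l+1)^{-1/2},\quad\|B_l-B_{l+1}\|\lesssim(l+1)^{-3/2},\quad\|HS^i\|\le(i+1)^{-1},\quad\sum_lB_l^2\le I .
$$

In $\Sigma_q$, the terms with $i\ge q/2$ have total norm $\lesssim q^{-1}\sum_{l<q}(l+1)^{-1/2}\lesssim q^{-1/2}$. For $i<q/2$, write $HS^i=S^i-S^{i+1}$ and sum by parts. This leaves two boundary terms of size $O(q^{-1/2})$ and at most $q$ terms of size $O(q^{-3/2})$. Thus $\|\Sigma_q\|\lesssim q^{-1/2}$, and $\sum_j\|\Sigma_{2^jn}\|^2\lesssim1/n$.

For $\Sigma'_q$, put $b_i=\|H^{1/2}S^iu\|$, so that $\sum_ib_i^2\le\|u\|^2$. Use $\sum_lB_l^2\le I$ for the terms with $i\ge q/2$, and the bound on $\|B_l\|$ for the others. With Cauchy–Schwarz this gives
$$
\|\Sigma_q'u\|^2\lesssim\sum_{q/2\le i<q}b_i^2+\frac1q\Big(\sum_{i<q/2}b_i\Big)^2\lesssim q^{-1/2}\sum_{i<q}(i+1)^{1/2}b_i^2 .
$$
The sum of $q^{-1/2}$ over those $q=2^jn$ that exceed $i$ is $O((i+1)^{-1/2})$. Hence $\sum_j\|\Sigma'_{2^jn}u\|^2\lesssim\|u\|^2$. ∎

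## E Proof of Theorem 5.4 and Corollary 5.5

Put $S=P_{h^2}$, $H=I-S$, $H'=I-T_G$ and $H_X=\frac12(I-K_X)$. By Lemma 5.1, the quadratic forms of $H$, $H'$ and $H_X$ are comparable.

**Part (a).** Given $u$, let $f=Su$, which is a smooth function on $X$. Since $u=f+Hu$,
$$
(H'-H)u=(H'-H_X)u+(H_X-H)Hu+(H_X-h^2L)f+(h^2L-H)f .
$$
Pair the four terms with $w$.

1. The first is $\lesssim\theta\|H^{1/2}u\|\|H^{1/2}w\|$ by Lemma 5.1.
2. The second is at most $\|Hu\|(\|H_Xw\|+\|Hw\|)\lesssim\|Hu\|\|H^{1/2}w\|$.
3. The inequality $se^{-s}\le1-e^{-s}$ gives $h^2\|Lf\|\le\|Hu\|$ and $h\|\nabla f\|\le\|H^{1/2}u\|$. By Lemma 5.2, the third is $\lesssim(\|Hu\|+h\sqrt\kappa\|H^{1/2}u\|)\|H^{1/2}w\|$.
4. The fourth is $\lesssim\|Hu\|\|Hw\|$, because $(s-1+e^{-s})e^{-s}\lesssim(1-e^{-s})^2$ for $s\ge0$.

Altogether,
$$
|\langle(H'-H)u,w\rangle|\lesssim\big(\|Hu\|+\varepsilon\|H^{1/2}u\|\big)\|H'^{1/2}w\|. \tag{12}
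$$
Lemma 5.3 now gives (a).

**Part (b).** The case $k=0$ is trivial. On the mean-zero subspace of $L^2(\pi)$, the operators $H$ and $H'$ are invertible and their inverses have comparable forms. Apply (12) to $H^{-1}u$ and $H'^{-1}u$. For every $\beta>0$,
$$
|\langle u,(H'^{-1}-H^{-1})u\rangle|\lesssim\big(\|u\|+\varepsilon\|H^{-1/2}u\|\big)\|H^{-1/2}u\|\le(\varepsilon+\beta)\langle u,H^{-1}u\rangle+\beta^{-1}\|u\|^2 .
$$

Let $\nu=1-e^{-h^2\lambda_k}$ and $\nu'$ be the $k$-th min–max values of $H$ and $H'$ on this subspace. Take $\beta=\sqrt\nu$. If $c$ is small, the min–max principle applied to the inverses gives
$$
\Big|\frac1{\nu'}-\frac1\nu\Big|\lesssim\frac{\varepsilon+\sqrt\nu}{\nu}.
$$
In particular $\nu'<1/2$. Since $H'=\frac12I$ on the orthogonal complement of $L^2(\mu)$, it follows that $k<M$ and $\nu'=h^2\lambda_k(G)$. Finally, $\nu=h^2\lambda_k(1+O(h^2\lambda_k))$. ∎

**Corollary 5.5.** If $X$ contains $k+1$ disjoint balls of radius $r$, then tent functions and volume doubling give $\lambda_k\lesssim r^{-2}$. Hence $k$ balls of radius $C\lambda_k^{-1/2}$ cover $X$.

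Take $h=c\eta\lambda_k^{-1/2}$ and $\delta=c\eta h$ with $c$ small. By the Bishop–Gromov inequality, a maximal $\delta$-separated set has at most $Ck\eta^{-2N}$ points. With Voronoi masses it is a $2c\eta$-discretization, and Theorem 5.4(b) applies. ∎

## F Proof of Theorem 5.6 and Corollary 5.8

Part (a) follows from Theorem 5.4(a) and Proposition 4.1. For (b), apply Theorem 5.4(a) to both graphs on the glued coupling. Then use the triangle inequality and Proposition 4.1.

For (c), the case $\delta>h/24$ follows from $\|\Phi(u)\|\le\|u\|$. Otherwise, glue the couplings along $G$. Then $|d_{G'}-d|\le(h+d)/12$. The two unscaled Gaussian kernels therefore satisfy (3), and they differ by at most $C(\delta/h)e^{-cd^2/h^2}$. By (2) and (6), the pair $T_G,T_{G'}$ satisfies the hypothesis of Lemma 5.3 with $\alpha=0$ and with $C\delta/h$ in place of $\varepsilon$. Apply that lemma with $n=1$, and then Proposition 4.1.

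For Corollary 5.8, let $e_j$ be the error at layer $j$. Theorem 5.4(a) gives $e_{j+1}\le b_je_j+C\eta b_j\|u^{(j)}\|$. Also $\|u^{(j+1)}\|\le b_j\|u^{(j)}\|$. The bound follows by induction. ∎

## G Proof of Theorem 5.7

Constants may now depend on $N$, $D$ and $t$. Both conclusions hold trivially with $\Xi=2/h$. We may therefore assume that $M$ is large, and discard an event of probability $O(M^{-2})$.

The diameter bound gives the following standard estimates (see Jiang, Li and Zhang, 2016, and the appendix of Ambrosio et al., 2021):

- $v\gtrsim h^N$ and $\lambda_k\gtrsim k^{2/N}$;
- $\|\nabla f\|_\infty\lesssim(1+\lambda)^q$ for a unit eigenfunction $f$ with eigenvalue $\lambda$, where $q=q(N)\ge1$;
- $\|\nabla P_su\|_\infty\lesssim s^{-1/2}e^{-cs}\|u\|_\infty$ for mean-zero $u$, and hence $\|\nabla L^{-1}u\|_\infty\lesssim\|u\|_\infty$.

**Step 1: the coupling.** Partition $X$ into cells $A_\alpha$, each containing a ball of radius $h/2$ and contained in a ball of radius $h$. Let $\mu$ be the empirical measure of the samples $x_1,\dots,x_M$. We have $Mh^{N+2}\asymp\log M$ and $K_X\lesssim h^{-N}$. By Bernstein's inequality, outside an event of probability $O(M^{-2})$,
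$$
\Big|\frac{\mu(A_\alpha)}{\mathfrak m(A_\alpha)}-1\Big|\lesssim h\quad\text{for all }\alpha,\qquad\Big|\int K_X(x_i,\cdot)\,d\mu-1\Big|\lesssim h\quad\text{for all }i. \tag{13}
$$

Let $\omega$ equal $\mu(A_\alpha)/\mathfrak m(A_\alpha)$ on $A_\alpha$, and let $\zeta=L^{-1}(\omega-1)$. The densities $\omega_s=1+s(\omega-1)$ solve the continuity equation with velocity $\nabla\zeta/\omega_s=O(h)$. The flow couples $\mathfrak m$ to $\omega\mathfrak m$ with displacement $O(h)$. To be precise, one applies this construction, due to Moser, to smooth approximations of $\omega$ and takes a weak limit of the couplings.

Then couple $\omega\mathfrak m$ to $\mu$ within each cell. The resulting coupling $\pi$ is supported on pairs $z=(x,x_i)$ with $d(x,x_i)\lesssim h$.

The kernel $K_1(z,z')=K_X(x_i,x_j)$ is therefore admissible, and so is $K_G$ by Step 2 of Appendix B. By (13) and (5),
$$
|K_G-K_1|\lesssim hK_1. \tag{14}
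$$
We keep the notation $S,H,H'$ of Appendix E. The forms of $H$ and $H'$ are comparable by (2).

**Step 2: one eigenfunction.** Let $Lf=\lambda f$ with $\|f\|=1$, and put $\Lambda=1+\lambda$. Define
$$
\hat f(z)=f(x_i),\qquad F(x,y)=K_X(x,y)(f(x)-f(y)),\qquad\xi(z)=\int F(x_i,\cdot)\,d\mu .
$$
Then $|\hat f-f|\lesssim\Lambda^qh$ and $|F|\lesssim\Lambda^qh\,g_c$. Since $\langle\xi,w\rangle=\mathcal D_{K_1}(\hat f,w)$, estimate (14) gives
$$
|\langle2H'\hat f-\xi,w\rangle|\lesssim\Lambda^qh^2\sqrt{\mathcal D(w)}. \tag{15}
$$

Lemma 5.2 implies $\|(I-K_X)f\|\lesssim\Lambda h^2$. Conditioning on $x_i$ and bounding the variance of the sum defining $\xi$, we get
$$
\mathbb E\|\xi\|^2\lesssim\Lambda^2h^4+\Lambda^{2q}\frac{h^2}{Mh^N}\lesssim\Lambda^{2q}h^4. \tag{16}
$$

Next put
$$
Y_{\alpha\beta}=\iint_{A_\alpha\times A_\beta}F\,d(\mu\otimes\mu-\mathfrak m\otimes\mathfrak m),\qquad b_{\alpha\beta}=\mathfrak m_\alpha\mathfrak m_\beta\sup_{A_\alpha\times A_\beta}g_c,
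$$
where $\mathfrak m_\alpha=\mathfrak m(A_\alpha)$. The array $Y$ is antisymmetric. On each block we have $\sup g_c\lesssim g_{c/2}$, so $\sum b_{\alpha\beta}\lesssim1$.

For $\alpha\ne\beta$, expand the second moment according to the number of shared sample indices. This gives
$$
\mathbb EY_{\alpha\beta}^2\lesssim\sup_{A_\alpha\times A_\beta}|F|^2\Big(\frac{\mathfrak m_\alpha\mathfrak m_\beta(\mathfrak m_\alpha+\mathfrak m_\beta)}M+\frac{\mathfrak m_\alpha\mathfrak m_\beta}{M^2}\Big)\lesssim\Lambda^{2q}h^4b_{\alpha\beta}^2. \tag{17}
$$

Given $w\in L^2(\pi)$, let $\bar w_\alpha$ be its mean over $\{z:x\in A_\alpha\}$. Set $w_X(z)=\bar w_\alpha$ when $x\in A_\alpha$, and $w_G(z)=\bar w_\alpha$ when $x_i\in A_\alpha$. Jensen's inequality and (2) give
$$
\|w-w_X\|^2+\|w-w_G\|^2+\sum b_{\alpha\beta}(\bar w_\alpha-\bar w_\beta)^2\lesssim\mathcal D(w).
$$
Moreover,
$$
\langle\xi-(I-K_X)f,w\rangle=\langle\xi,w-w_G\rangle+\tfrac12\sum Y_{\alpha\beta}(\bar w_\alpha-\bar w_\beta)+\langle(I-K_X)f,w_X-w\rangle .
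$$
Combining this with (15) and Lemma 5.2 yields
$$
|\langle H'\hat f-h^2\lambda f,w\rangle|\lesssim h^2\,\Xi_f\,\|H'^{1/2}w\|, \tag{18}
$$
where
$$
\Xi_f=\Lambda^{q+1}+h^{-2}\|\xi\|+h^{-2}\Big(\sum Y_{\alpha\beta}^2/b_{\alpha\beta}\Big)^{1/2}.
$$
This variable depends only on the sample. By (16) and (17), $\mathbb E\,\Xi_f^2\lesssim\Lambda^{2q+2}$.

**Step 3: smooth signals.** Let $\Delta_l=T_G^l-S^l$ for $l\le n$. We claim that $\|\Delta_lf\|\lesssim h\,\Xi_f$. This is trivial if $h^2\lambda>1$. Otherwise put $s=1-h^2\lambda$ and write
$$
T_G^l\hat f-s^l\hat f=\sum_{i<l}s^iT_G^{l-1-i}\Big[h^2\lambda(\hat f-f)-(H'\hat f-h^2\lambda f)\Big].
$$
Use (18) together with $\|H'^{1/2}T_G^j\|\le(j+1)^{-1/2}$. The norm of the sum is
$$
\lesssim lh^3\Lambda^{q+1}+\sqrt l\,h^2\,\Xi_f\lesssim h\,\Xi_f .
$$
Also $|s^l-e^{-lh^2\lambda}|\le th^2\lambda^2$ and $\|\hat f-f\|\lesssim\Lambda^qh$, which proves the claim.

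Let $(f_k)$ be an or 
thonormal eigenbasis, and set $\Xi_0^2=\sum_k(1+\lambda_k)^{-2Q}\,\Xi_{f_k}^2$. For a large enough $Q=Q(N)$ we have $\Xi_0\ge1$ and $\mathbb E\,\Xi_0^2\lesssim1$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$
\|\Delta_l(I+L)^{-Q}\|_{L^2(\mathfrak m)\to L^2(\pi)}\lesssim h\,\Xi_0\qquad(l\le n). \tag{19}
$$

**Step 4: all signals.** We may assume $h\Xi_0\le1$. For $1\le\Lambda\le h^{-2}$, let $\Pi_\Lambda$ be the projection of $L^2(\pi)$ onto the eigenfunctions of $L$ with eigenvalue at most $\Lambda$. On the range of $I-\Pi_\Lambda$ we have $H\gtrsim h^2\Lambda$. We also have $\|H^{1/2}\Delta_l\|\lesssim l^{-1/2}$, because $H$ and $H'$ are comparable.

Fix $\sigma>0$. For $\sigma n\le l\le n$, with constants depending on $\sigma$,
$$
\|\Delta_l\|\le\|\Delta_l\Pi_\Lambda\|+\|(I-\Pi_\Lambda)\Delta_l\|\lesssim h\,\Xi_0\Lambda^Q+\Lambda^{-1/2}.
$$
Choosing $\Lambda=(h\Xi_0)^{-2\gamma}$ with $\gamma=1/(2Q+1)$ gives $\|\Delta_l\|\lesssim(h\Xi_0)^\gamma$.

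To improve the exponent, split $l=l_1+l_2$ into nearly equal parts. Then
$$
\Delta_l=\Delta_{l_1}S^{l_2}+S^{l_1}\Delta_{l_2}+\Delta_{l_1}\Delta_{l_2}.
$$
The first two terms are $O(h\Xi_0)$ by (19) and self-adjointness. So if an exponent $\gamma$ is valid for every $\sigma>0$, then so is $\min(1,2\gamma)$. After a number of steps depending only on $N$, we reach $\|T_G^n-P_t\|\lesssim h\,\Xi_0$.

**Step 5: scattering.** Both operators fix constants, and $P_t$ has gap $1-e^{-t\lambda_1}\gtrsim1$. If $h\Xi_0$ is small, then $T_G^n$ has at least half this gap. Lemma 5.3 then applies to the pair $P_t,T_G^n$, with $\alpha=0$ and with $Ch\Xi_0$ in place of $\varepsilon$. Proposition 4.1 and the bound $\|u|_G-u\|\lesssim h\operatorname{Lip}u$ give the second conclusion. If $h\Xi_0$ is not small, that conclusion is trivial.

Take $\Xi=C\,\Xi_0$ on the event (13), and $\Xi=2/h$ off it. ∎

## H Proof of Proposition 6.1

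On a flat torus the scaling function is constant. Fix $y>0$ and take $\ell=2yh$. After rescaling by $h$, dominated convergence gives
$$
b=\lim_{h\to0}\frac{1-e(h,2yh)}{h^2}=\frac{\int_0^y\int_{\mathbb R}x^2\chi(x^2+r^2)\,dx\,dr}{2\int_0^y\int_{\mathbb R}\chi(x^2+r^2)\,dx\,dr}.
$$
Put
$$
F(s)=\int_{\mathbb R}x^2\chi(x^2+s)\,dx=\int_s^\infty(u-s)^{1/2}\chi(u)\,du .
$$
Then $F$ is continuously differentiable, and $\int_{\mathbb R}\chi(x^2+s)\,dx=-2F'(s)$.

Clearing the denominator and differentiating in $y$ gives $F=-4bF'$. Hence $F$ is a multiple of $e^{-s/4b}$. The Abel transform $\chi\mapsto F$ is injective on exponentially decaying functions, and it maps $e^{-s/4b}$ to a nonzero multiple of itself. So $\chi$ is almost everywhere a multiple of $e^{-s/4b}$. ∎
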